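# Minimax Channel Inversion for Over-the-Air Federated Learning with Dithered Personal Reconfigurable Intelligent Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated learning (OTA-FL) requires each client to invert its channel, so that its update arrives with the intended weight. A client with a personal reconfigurable intelligent surface (RIS) uses one noisy channel estimate twice: to set $N$ phases, and to invert the channel those phases create. We ask how accurately this can be done when the fading law is not known exactly. For laws close to Rayleigh, we find the asymptotic minimax error over all joint designs of the phases and the transmit scalar, including its constant, at every fixed power above the feasibility threshold. An optimal design deflects the phases of weak elements by explicit angles with random signs. Its error is of order $1/N$, whereas every design that co-phases the surface loses a factor of order $\ln\ln N$. At relative margin $\delta$ above the threshold and estimation signal-to-noise ratio $\rho$, the minimax error is $[\min\{\frac23\ln\frac1\delta,\ln\ln N\}+O(1)]/(\pi\rho^2N)$. When the two hops are estimated separately, the iterated logarithm is squared.

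## 1. Introduction

In federated learning [1], a parameter server (PS) repeatedly averages updates computed by clients. OTA-FL [2] lets the wireless channel perform the averaging. Each client must then cancel its own channel gain, and errors in channel state information (CSI) become errors in the aggregation weights.

Mao and Yener [3] give every client a personal RIS. The client configures it from estimated CSI and divides its update by the estimated gain. Their convergence bound depends on the ratio of the true gain to the estimated gain, and their estimate of this term grows like $N^2$. Other works design RIS-aided aggregation for norm-bounded CSI errors [4] or random CSI errors [5], derive scaling laws [6], or obtain unbiased aggregation through channel hardening [7]. To our knowledge, the smallest achievable weight error under an uncertain fading law has not been determined.

The obstacle is a winner's curse: phases fitted to an estimate also align its noise. Statisticians have studied how to estimate the realized value of a *given* rule. Stein's identity [8] gives unbiased estimates for smooth rules, and Zhang [9] gives information bounds for sums of this kind. The closest work is by Chen, Lei, Sudijono, Sun and Xie [10]. Using frequency truncation and the van Trees inequality, they prove that a fixed threshold rule on real Gaussian data can be evaluated at the minimax rate $\sqrt{\ln N}/N$. Randomizing a selection is also known to ease inference after it [11].

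In this paper, we optimize the rule itself together with the estimate of its gain. We borrow Stein's identity, frequency truncation and the van Trees argument [12]. We add a converse that covers all phase rules at once, including randomized rules that couple the elements, and a closed-form design that meets it. This gives the exact tradeoff between power and weight error (Theorem 1), its behavior near the minimum power (Theorem 2), and the unbounded cost of co-phasing (Corollary 1). Theorem 3 treats separately estimated hops, as in [3].

## 2. System Model

As in [3], each client controls an RIS with $N$ phase-only elements, and different surfaces do not interfere. We omit the weak direct link. Client $i$ has aggregation weight $\alpha_i$, update $\mathbf d_i$, channel gain $h_i$ and transmit scalar $b_i$. Up to a common scaling, the PS receives $\sum_i\alpha_ia_i\mathbf d_i$ plus noise, where $a_i=b_ih_i$ and $\sum_i\alpha_i=1$. If $\mathbf d_i$ is independent of $a_i$ and $\mathbb E\|\mathbf d_i\|^2\le G^2$, imperfect CSI causes a mean squared error of at most $G^2\sum_i\alpha_i\mathbb E|a_i-1|^2$.

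We therefore study the *misalignment* $\mathbb E|a-1|^2$ of one client in one round. With cascaded coefficients $g_n$ and their estimates $Y_n$,
$$h=\sum_{n=1}^Ng_n\theta_n,\qquad a=bh,\qquad Y_n=g_n+Z_n. \tag{1}$$
The errors $Z_n$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the channel. A *design* is any map from $(Y_1,\dots,Y_N)$ and private randomness to $b\in\mathbb C$ and phases with $|\theta_n|=1$. No further pilot is sent after the RIS is set.

The $g_n$ are i.i.d. with a law $P$ close to the nominal law $P_0=\mathcal{CN}(0,\rho)$, where $\rho>0$ is fixed. We write $\mathbb E_0$ for expectation under $P_0$ and drop the index of a generic element. Put
$$v=\sqrt{1+\rho},\qquad c=\rho/v,\qquad X=Y/v,\qquad S=|X|.$$
Under $P_0$, $S$ has density $2se^{-s^2}$ and mean $\gamma_0=\sqrt\pi/2$, and
$$g=cX+W,\qquad W\sim\mathcal{CN}(0,c^2/\rho)\text{ independent of }X. \tag{2}$$

Let $\eta=N^{-1/4}$ and $\mathcal P_N=\{P:|dP/dP_0-1|\le\eta\}$. A design has *budget* $p$ if $\mathbb E_P|b|^2\le p^2/(Nc)^2$ for all $P\in\mathcal P_N$. The minimax misalignment is
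$$M_N(p)=\inf_{\text{designs with budget }p}\ \sup_{P\in\mathcal P_N}\mathbb E_P|a-1|^2. \tag{3}$$
Lower bounds for this small class apply to every larger one. Proposition 1 gives an upper bound that needs no fading law.

Two facts follow from (2). First, $|\mathbb E_0a|\le p(\gamma_0+N^{-1/2})$, so the misalignment cannot vanish for a fixed budget below
$$p_0=1/\gamma_0.$$
Second, the plug-in choice $b=1/\sum_nY_n\theta_n$ gives $a$ the conditional mean $\rho/(1+\rho)$, whatever the phases. Its misalignment is at least $(1+\rho)^{-2}$ for every $N$.

Constants may depend on $\rho$, and $\tilde O$ also hides powers of $\ln N$.

## 3. Algorithm Design

The design has one parameter, a radius $R>0$. Let
$$D=R^2-1+e^{-R^2},\qquad A_R=\frac1{2R}+\frac R{2D},\qquad B_R=\frac{Re^{-R^2}}{2D}. \tag{4}$$
Define the profile
$$q_R(s)=\begin{cases}A_Rs-B_R(e^{s^2}-1)/s,&s\le R,\\ 1,&s>R,\end{cases} \tag{5}$$
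and the correction
$$\varphi_R(s)=\frac{(sq_R)'}{2s}-sq_R=\begin{cases}A_R(1-s^2)-B_R,&s\le R,\\ 1/(2s)-s,&s>R.\end{cases} \tag{6}$$
The function $w_R=-\varphi_R'/2$ equals $A_Rs$ for $s<R$ and $\frac12+\frac1{4s^2}$ for $s>R$. Set
$$\gamma_R=\mathbb E_0[Sq_R(S)],\qquad I_R=\mathbb E_0\varphi_R(S)^2,\qquad \nu_R=\mathbb E_0[A_RS-w_R(S)]. \tag{7}$$

> **Algorithm 1: Dithered channel inversion** (radius $R$, threshold $\ell>0$)
>
> 1. For each element, draw an independent uniform sign $\sigma_n$ and set
> $$\theta_n=\frac{\bar Y_n}{|Y_n|}\exp\big(j\sigma_n\arccos q_R(S_n)\big).$$
> 2. Compute $T_n=cX_n\theta_n-\varphi_R(S_n)/v$.
> 3. Set
> $$\hat h=\sum_nT_n,\qquad b=\begin{cases}1/\hat h,&|\hat h|\ge\ell N,\\0,&\text{otherwise.}\end{cases} \tag{8}$$

Elements with $S_n\ge R$ are *co-phased*, meaning $\theta_n=\bar Y_n/|Y_n|$, and the others are dithered. The algorithm takes $O(N)$ operations. With $\ell=c/p$, it meets the budget in every realization.

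**Lemma 1.**

1. $q_R$ is continuously differentiable, $q_R(0)=0$, and $0\le q_R\le1$.
2. $\mathbb E_0\varphi_R=0$, $w_R(s)\le A_Rs$, and $I_R=A_R\gamma_R-\nu_R$.
3. $\gamma_R$ and $\nu_R$ are continuous and strictly decreasing in $R$, and $\nu_R$ takes every positive value.
4. For $R\le1$, we have $0\le\gamma_0-\gamma_R\le\frac23R^3$ and $I_R=\frac12\ln\frac1R+O(1)$.

*Proof.* Substituting (4) gives $q_R(R)=1$ and $(sq_R)'|_{s=R}=1$, so $q_R'(R)=0$. The power series of $(e^{s^2}-1)/s$ shows that $q_R$ is concave on $[0,R]$ and vanishes at $0$. This proves item 1.

Since $2se^{-s^2}\varphi_R=(sq_Re^{-s^2})'$, integration by parts gives $\mathbb E_0[\chi\varphi_R]=-\frac12\mathbb E_0[\chi'q_R]$ for Lipschitz $\chi$. Taking $\chi=1$ gives $\mathbb E_0\varphi_R=0$. Taking $\chi=\varphi_R$ gives $I_R=\mathbb E_0[w_Rq_R]$. This equals $A_R\gamma_R-\nu_R$, because $q_R=1$ wherever $w_R\ne A_Rs$. Also, $D\le R^4/2$ gives $A_RR\ge\frac12+R^{-2}$, so $w_R<A_Rs$ for $s>R$. This proves item 2.

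By convexity, $D/R^2$ increases with $R$, so $A_R'<0$. Hence $\nu_R$ strictly decreases. It tends to $0$ as $R\to\infty$, and to $\infty$ as $R\to0$, where $A_R\sim R^{-3}$. For $s\le R$,
$$\partial_Rq_R(s)=s\big[A_R'-B_R'(e^{s^2}-1)/s^2\big].$$
This vanishes at $s=R$, because $q_R(R)=1$ and $q_R'(R)=0$. Thus $B_R'<0$, and the bracket is negative for $s<R$. So $\gamma_R$ strictly decreases, which proves item 3.

For item 4, $\gamma_0-\gamma_R\le\int_0^R2s^2ds$. The event $S\le R$ has probability at most $R^2$, and on it $\varphi_R=O(1/R)$. Its complement contributes $\frac12\ln\frac1R+O(1)$ to $I_R$. ∎

**Proposition 1.** For every deterministic channel $(g_1,\dots,g_N)$, Algorithm 1 satisfies $\mathbb ET_n=\mathbb E[g_n\theta_n]$. If $|\mathbb Eh|\ge2\ell N$, its misalignment is at most $C/(\ell^2N)$, where $C$ depends only on $R$ and $\rho$.

*Proof.* The function $u(y)=\mathbb E[\theta\mid Y=y]=q_R(|y|/v)\,\bar y/|y|$ is bounded and Lipschitz. Gaussian integration by parts gives $\mathbb E[Zu(Y)]=\mathbb E[\partial u/\partial\bar y]$. Hence
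$$\mathbb E[g\theta]=\mathbb E\Big[Yu(Y)-\frac{\partial u}{\partial\bar y}(Y)\Big]=\mathbb E\Big[vSq_R-\frac{q_R'+q_R/S}{2v}\Big]. \tag{9}$$
Since $v-1/v=c$, the right side is $\mathbb E[cSq_R-\varphi_R/v]=\mathbb ET$.

The difference $T-Y\theta=-(X\theta+\varphi_R(S))/v$ is bounded by (6), and $Y\theta-|Y|$ is bounded too. So $|T-g\theta|$ and $|T-|g||$ are at most $|Z|$ plus a constant. By independence, $\mathbb E|\hat h-h|^2$ and $\operatorname{Var}\hat h$ are $O(N)$, uniformly in the channel. Apply Chebyshev's inequality in
$$\mathbb E|a-1|^2\le\frac{\mathbb E|\hat h-h|^2}{(\ell N)^2}+\Pr(|\hat h|<\ell N).\qquad∎$$

## 4. Misalignment Analysis

We first give two lemmas, one for achievability and one for the converse.

**Lemma 2.** Let $(g_n,\theta_n,T_n)$ be i.i.d., and put $\varepsilon=T-g\theta$ and $\mu=\mathbb E[g\theta]$. Suppose that $\ell$ is bounded away from zero and
$$\mathbb E|T|^4+\mathbb E|\varepsilon|^4=\tilde O(1),\qquad|\mathbb E\varepsilon|=\tilde O(1/N),\qquad|\mu|\ge\ell+N^{-1/5}.$$
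Then (8) gives $N\,\mathbb E|a-1|^2\le\mathbb E|\varepsilon|^2/|\mu|^2+o(1)$.

*Proof.* The fourth moments of $\hat h-N\mu$ and $\hat h-h$ are $\tilde O(N^2)$. So the event $\mathcal B=\{|\hat h/N-\mu|>N^{-1/5}\}$ has probability $\tilde O(N^{-6/5})$. We always have $|a-1|^2\le1+|\hat h-h|^2/(\ell N)^2$. By Cauchy–Schwarz, $\mathcal B$ therefore contributes $\tilde O(N^{-6/5})$ to the misalignment. Outside $\mathcal B$,
$$|a-1|\le\frac{|\hat h-h|}{N(|\mu|-N^{-1/5})}.$$
Finally, $\mathbb E|\hat h-h|^2=N\mathbb E|\varepsilon|^2+\tilde O(1)$. ∎

**Lemma 3.** Let $\psi$ be a real function of one element's channel, with $\mathbb E_0\psi=0$ and $|\psi|\le N^{1/8}$. Suppose that real functions $\varphi,w$ of its estimate satisfy
$$\mathbb E_0[\psi\mid Y]=\varphi,\qquad\operatorname{Cov}_0(g,\psi\mid Y)=-\frac c\rho\,\frac XS\,w. \tag{10}$$
Let $A\ge0$, $I=\mathbb E_0\varphi^2$ and $\nu=\mathbb E_0|AS-w|$. If $A$, $1/I$ and $\mathbb E_0w^2$ are $\tilde O(1)$, then, uniformly in $p$,
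$$N\rho^2M_N(p)\ge\inf_{0\le r\le p}\Big\{\rho r^2+\frac{(A-r\nu)_+^2}{I}\Big\}-o(1). \tag{11}$$

*Proof.* Let $\tau=N^{-3/8}$. Draw $t\in[-\tau,\tau]$ with density $\lambda(t)=\tau^{-1}\cos^2(\pi t/2\tau)$. Then draw the channel from $(1+t\psi)P_0$, which lies in $\mathcal P_N$. Below, $\mathbb E$ also averages over $t$. Fix a design with budget $p$, and put
$$\bar M=\mathbb E|a-1|^2,\qquad r=Nc\sqrt{\mathbb E|b|^2}\le p,\qquad u_n=\operatorname{Re}(Nc\,b\,\theta_nX_n/S_n).$$
It suffices to bound $\bar M$ from below.

Condition on $t$, the estimates and the private randomness. The elements' channels remain independent, with densities $(1+t\psi)/(1+t\varphi_n)\ge1-2\eta$ relative to their nominal conditional laws. So each $g_n$ has conditional variance at least $(1-2\eta)c^2/\rho$. By (10), the conditional mean of $\operatorname{Re}a-1$ is
$$F=\frac1N\sum_nu_n\Big(S_n-\frac{t\,w_n}{\rho(1+t\varphi_n)}\Big)-1.$$
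Consequently,
$$\bar M\ge(1-2\eta)\frac{r^2}{N\rho}+\mathbb EF^2. \tag{12}$$
We may assume $N\rho^2\bar M\le A^2/I$, since the infimum in (11) is at most $A^2/I$. Then $r=\tilde O(1)$ and $|\mathbb EF|=\tilde O(N^{-1/2})$.

The phase constraint gives $|u_n|\le Nc|b|$. For any function $f\ge0$ of one estimate, Cauchy–Schwarz thus gives
$$\mathbb E\frac1N\sum_n|u_n|f_n\le(1+\eta)\,r\Big(\mathbb E_0f+\sqrt{\mathbb E_0f^2/N}\Big). \tag{13}$$
Taking $f=|w|$ and using the formula for $F$, we get
$$\mathbb E\frac1N\sum_nu_nS_n=1+\tilde O(\eta).$$

Now let $V=\lambda'(t)/\lambda(t)+\sum_n\varphi_n/(1+t\varphi_n)$, the derivative in $t$ of the joint log-density of $t$ and the estimates. Given $t$, the terms of the sum are independent and centered. Hence
$$\mathbb EV^2\le\frac{\pi^2}{\tau^2}+\frac{NI}{1-\eta}=NI\,(1+\tilde O(\eta)).$$
The design does not depend on $t$, and $\lambda(\pm\tau)=0$. Integration by parts in $t$ gives
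$$\rho\,\mathbb E[FV]=-\rho\,\mathbb E[\partial_tF]=\mathbb E\frac1N\sum_n\frac{u_nw_n}{(1+t\varphi_n)^2}.$$
By (13), dropping the denominators changes this by $\tilde O(\eta)$. Write $w=AS-(AS-w)$ and apply (13) to $f=|AS-w|$. This yields
$$\rho\,\mathbb E[FV]\ge A-r\nu-\tilde O(\eta).$$
Substituting $\mathbb EF^2\ge(\mathbb E[FV])^2/\mathbb EV^2$ into (12) proves (11). ∎

**Band-limited perturbations.** Identify $\mathbb C$ with $\mathbb R^2$. Let $\Lambda$ be a rotation-invariant real measure on $\{|\xi|\le\Omega\}$ with finite total variation $\|\Lambda\|$. Define
$$\varphi(|x|)=\int\cos\langle\xi,x\rangle\,\Lambda(d\xi),\qquad\psi(g)=\int e^{|\xi|^2/(4\rho)}\cos\langle\xi,g/c\rangle\,\Lambda(d\xi). \tag{14}$$
Then $|\psi|\le\|\Lambda\|e^{\Omega^2/(4\rho)}$. By (2) and the Gaussian characteristic function, $\mathbb E_0[\psi\mid Y]=\varphi(S)$. Gaussian integration by parts gives $\mathbb E_0[W\psi\mid Y]=\frac c{2\rho}\varphi'(S)X/S$. So (10) holds with $w=-\varphi'/2$. Adding an atom at $\xi=0$ centers both $\varphi$ and $\psi$.

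We can now state the exact tradeoff.

**Theorem 1.** Fix $p\in(p_0,\infty]$. Let $R$ be the largest radius with $p\gamma_R\ge1$ and $\nu_R\ge\rho$. Then
$$\lim_{N\to\infty}N\,M_N(p)=\underbrace{\frac1{\rho\,\gamma_R^2}}_{\text{residual CSI error}}+\underbrace{\frac{I_R}{\rho^2\gamma_R^2}}_{\text{calibration error}}.$$
Algorithm 1 approaches this value as its radius increases to $R$.

*Proof.* By Lemma 1, $R$ exists and at least one of its two constraints is an equality.

*Achievability.* Run Algorithm 1 with a radius $R'<R$ and a positive threshold $\ell\in[c/p,\,c\gamma_{R'})$. Under $P_0$, we have $\varepsilon=-\varphi_{R'}(S)/v-W\theta$. Using also Proposition 1, we get, uniformly over $\mathcal P_N$,
$$\mathbb E\varepsilon=0,\qquad\mathbb E|\varepsilon|^2\le(1+\eta)\frac{\rho+I_{R'}}{v^2},\qquad\mu=c\gamma_{R'}+O(\eta).$$
Apply Lemma 2, use $vc=\rho$, and let $R'\uparrow R$.

*Converse.* The function $\varphi_R(|x|)$ is Lipschitz and centered. It can be approximated, together with its gradient, in Gaussian mean square by centered functions of the form (14). To see this, apply a radial cutoff, mollify, truncate the Fourier transform, and subtract the mean.

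Apply Lemma 3 with $A=A_R$ to each fixed approximant. The corresponding $(I,\nu)$ converge to $(I_R,\nu_R)$, because $A_RS-w_R\ge0$. The infimum in (11) is continuous in $(I,\nu)$, so
$$\liminf_NN\rho^2M_N(p)\ge\inf_{0\le r\le p}\Phi(r),\qquad\Phi(r)=\rho r^2+\frac{(A_R-r\nu_R)_+^2}{I_R}.$$
The function $\Phi$ is convex. The identity $I_R=A_R\gamma_R-\nu_R$ gives
$$\Phi(1/\gamma_R)=\frac{\rho+I_R}{\gamma_R^2},\qquad\Phi'(1/\gamma_R)=\frac{2(\rho-\nu_R)}{\gamma_R}\le0.$$
Either $p=1/\gamma_R$ or this derivative is zero. In both cases $1/\gamma_R$ minimizes $\Phi$ on $[0,p]$. ∎

The calibration error comes from uncertainty about the fading law. If $P=P_0$ is known, co-phasing with $T=cS$ attains $(4+o(1))/(\pi\rho N)$ by Lemma 2. Under uncertainty, dithering trades array gain for a smaller calibration error. Additional power pays for more dithering until $\nu_R=\rho$, after which the limit stops improving.

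As $p\downarrow p_0$, the constant in Theorem 1 diverges. The next result shows where the divergence stops.

**Theorem 2.** Uniformly for $N^{-1/6}\le\delta\le1/2$,
$$M_N\big((1+\delta)p_0\big)=\frac1{\pi\rho^2N}\Big[\min\Big\{\frac23\ln\frac1\delta,\ \ln\ln N\Big\}+O(1)\Big].$$

*Proof.* Put $p=(1+\delta)p_0$ and $\ell=c/p\le c\gamma_0(1-\delta/2)$. For $\Omega\ge1$, define
$$k_\Omega(s)=\int_0^\Omega J_0(\omega s)\,d\omega.$$
The Bessel function $J_0(\omega|x|)$ is the average of $\cos\langle\xi,x\rangle$ over $|\xi|=\omega$. The standard bounds $|J_0|\le1$, $|J_0'(x)|\le x/2$ and $\int_0^xJ_0=1+O(x^{-1/2})$ give
$$|k_\Omega|\le\Omega,\qquad|k_\Omega'(s)|\le\Omega^3s/6,\qquad sk_\Omega(s)=1+O\big((\Omega s)^{-1/2}\big). \tag{15}$$
In particular, $sk_\Omega(s)$ is uniformly bounded, so $\mathbb E_0|k_\Omega|=O(1)$. Splitting the integrals at $s=1/\Omega$ gives
$$\mathbb E_0k_\Omega^2=2\ln\Omega+O(1),\qquad-\tfrac12\mathbb E_0k_\Omega'=\int_0^\infty k_\Omega(s)(1-2s^2)e^{-s^2}ds=\ln\Omega+O(1). \tag{16}$$

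*Achievability for $\delta\ge(\ln N)^{-3/2}$.* Use Algorithm 1 with $R=(\delta/4)^{1/3}$. Then $\gamma_R\ge\gamma_0-\delta/6$ and $1/R=\tilde O(1)$, so Lemma 2 applies as in Theorem 1. By Lemma 1,
$$N\rho^2M_N(p)\le\frac{\rho+I_R}{\gamma_R^2}+o(1)=\frac2{3\pi}\ln\frac1\delta+O(1).$$

*Achievability for smaller $\delta$.* Co-phase every element, and use (8) with
$$T=|Y|-\tfrac12k_\Omega(|Y|),\qquad\Omega=2\sqrt{\ln N}.$$
Fix $g$. Letting $R\to0$ in (9) gives $\mathbb E[g\theta]=\mathbb E\big[|Y|-1/(2|Y|)\big]$. Also, $\mathbb EJ_0(\omega|Y|)=e^{-\omega^2/4}J_0(\omega|g|)$. By (15) and dominated convergence, $\mathbb E|Y|^{-1}$ is the integral of this expression over $\omega>0$. Hence, for every $g$,
$$|\mathbb E\varepsilon|\le\tfrac12\int_\Omega^\infty e^{-\omega^2/4}d\omega\le1/N.$$
Under $P_0$, we have $\varepsilon=\big(S-\frac12k_{v\Omega}(S)\big)/v-W\theta$. So (16) gives
$$v^2\,\mathbb E_0|\varepsilon|^2=\tfrac14\ln\ln N+O(1). \tag{17}$$
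Since $\mu=c\gamma_0+O(\eta)$ on $\mathcal P_N$, Lemma 2 yields $N\rho^2M_N(p)\le\frac1\pi\ln\ln N+O(1)$.

*Converse.* Take
$$\Omega=\min\big\{\delta^{-1/3},\ \tfrac13\sqrt{\rho\ln N}\big\},\qquad\varphi=k_\Omega-\mathbb E_0k_\Omega,\qquad A=\Omega^3.$$
We may assume that $\Omega$ exceeds a large constant, since the claim is otherwise trivial. In (14), $|\psi|\le2\Omega N^{1/36}\le N^{1/8}$ for large $N$, so Lemma 3 applies.

By (16), $I=2\ln\Omega+O(1)$ and $\mathbb E_0w=\ln\Omega+O(1)$. By (15), $|w|\le AS$, so $\nu=A\gamma_0-\mathbb E_0w$. As $\delta A\le1$, every $r\le p$ satisfies
$$A-r\nu\ge p\,\mathbb E_0w-\delta A\ge\frac{\ln\Omega}{\gamma_0}-O(1).$$
Now (11) gives $N\rho^2M_N(p)\ge\frac2\pi\ln\Omega-O(1)$, as required. ∎

**Corollary 1.** Among designs that co-phase every element, with no limit on power, the minimax misalignment over $\mathcal P_N$ is
$$\frac{\ln\ln N+O(1)}{\pi\rho^2N}.$$

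*Proof.* The second design in the preceding proof gives the upper bound. For the lower bound, take any co-phasing design and put $p=(1+N^{-1/6})p_0$. Project $b$ onto the disc of radius $p/(Nc)$.

Under any $P\in\mathcal P_N$, given the estimates, $h$ has mean $h_Y=c\sum_nS_n+O(\eta N)$ and variance $O(N)$. The conditional misalignment increases with the distance from $b$ to its minimizer, which has modulus at most $1/|h_Y|$. So the projection can increase it only if $|h_Y|<Nc/p$.

By a fourth-moment bound, this event has probability $O(N^{-4/3})$. On it, the projected design has conditional misalignment $O(1)$. The projection therefore costs $o(1/N)$, and Theorem 2 applies to the projected design. ∎

The loss comes from the singularity of $y\mapsto\bar y/|y|$ at zero, whose gradient has a logarithmically divergent squared integral. Dithering gives the mean reflection coefficient a smooth core, much as in a Ginzburg–Landau vortex [13].

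**Separately estimated hops.** In [3], the client–RIS and RIS–PS links each carry their own estimation error. Accordingly, let each element have $g=g_1g_2$ and estimates $Y_k=g_k+Z_k$, where subscripts now denote hops. Let $P_0$ make the two hops independent $\mathcal{CN}(0,\rho)$. Let $\mathcal P_N$ contain all joint laws with $|dP/dP_0-1|\le\eta$, so the hops of one element may be slightly dependent. Define $M_N^{(2)}(p)$ by (3), with the budget $\mathbb E|b|^2\le p^2/(Nc^2)^2$. The feasibility threshold becomes $p_0^2$.

**Theorem 3.** For fixed $p>p_0^2$, we have $M_N^{(2)}(p)=O(1/N)$. For $N^{-1/6}\le\delta\le(\ln N)^{-3}$,
$$M_N^{(2)}\big((1+\delta)p_0^2\big)=\frac{1+o(1)}N\Big(\frac{\ln\ln N}{\pi\rho^2}\Big)^2.$$

*Proof.* Apply a one-hop rule independently to each hop. Use $\theta=\theta_1\theta_2$ and $T=T_1T_2$ in (8), with $\ell=c^2/p$. Given the channel, the two hops' outputs are independent. For fixed $p$, take Algorithm 1 with $p\gamma_R^2>1$. Then $T$ is unbiased and $\mu=c^2\gamma_R^2+O(\eta)$, so Lemma 2 gives the first claim.

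For the second claim, take the co-phasing rule from Theorem 2. The conditional bias is at most $(|g_1|+|g_2|+1)/N$, and
$$\varepsilon=\varepsilon_1\varepsilon_2+\varepsilon_1g_2\theta_2+\varepsilon_2g_1\theta_1.$$
By (17), the first term dominates in mean square, so $\mathbb E_0|\varepsilon|^2\sim(\ln\ln N)^2/(16v^4)$. Lemma 2 with $\mu=c^2\gamma_0^2+O(\eta)$ gives the upper bound.

For the converse, the only properties of the nominal law used in Lemma 3 are
$$\mathbb E_0[g\mid Y]=cX,\qquad\operatorname{Var}_0(g\mid Y)\ge c^2/\rho,\qquad\mathbb E_0S^2=1.$$
These hold here with $c^2,\rho^2,X_1X_2$ in place of $c,\rho,X$. Take $\Omega=\frac13\sqrt{\rho\ln N}$. Let $\psi_k,\varphi_k,w_k$ be the functions in the converse of Theorem 2, evaluated on hop $k$. The perturbation $\psi=-\psi_1\psi_2$ is centered and is bounded by $N^{1/8}$ for large $N$. Since
$$\mathbb E_0[g_k\psi_k\mid Y_k]=c\,\frac{X_k}{S_k}\Big(S_k\varphi_k-\frac{w_k}\rho\Big),$$
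it satisfies (10) with
$$\varphi=-\varphi_1\varphi_2,\qquad w=w_1w_2-\rho S_1\varphi_1w_2-\rho S_2\varphi_2w_1.$$
By (16), $I\sim4\ln^2\Omega$ and $\mathbb E_0w\sim\ln^2\Omega$. By (15), $|w|\le AS_1S_2$ for some $A=O(\Omega^6)$, so $\delta A=O(1)$. Hence, for $r\le p=(1+\delta)p_0^2$,
$$A-r\nu\ge p\,\mathbb E_0w-\delta A=\big(4/\pi+o(1)\big)\ln^2\Omega.$$
Lemma 3 gives $N\rho^4M_N^{(2)}(p)\ge(4/\pi^2-o(1))\ln^2\Omega$. Since $\ln\Omega\sim\frac12\ln\ln N$, this matches the upper bound. ∎

## 5. Numerical Results

We evaluate the constants of Theorem 1 from closed forms. With $H=Re^{-R^2}+\frac{\sqrt\pi}2\operatorname{erfc}R$ and the exponential integral $E_1$, direct integration gives
$$\gamma_R=A_R\big(1-(1+R^2)e^{-R^2}\big)+H-\tfrac R2e^{-R^2},\qquad\nu_R=A_RH-\tfrac12e^{-R^2}-\tfrac14E_1(R^2).$$

**Table 1.** Optimal designs with unrestricted power. Extra power is $20\log_{10}(\gamma_0/\gamma_R)$.

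| $R$ | $\rho=\nu_R$ | Elements dithered | Extra power | Minimax error, leading term | Plug-in error floor |
|---|---|---|---|---|---|
| 0.50 | 7.23 | 22% | 0.10 dB | $0.211/N$ | 0.015 |
| 0.75 | 1.99 | 43% | 0.32 dB | $1.04/N$ | 0.112 |
| 1.00 | 0.704 | 63% | 0.73 dB | $4.60/N$ | 0.344 |
| 1.50 | 0.105 | 89% | 2.15 dB | $115/N$ | 0.818 |

The optimal design dithers a substantial share of the surface at a small cost in power. The minimax values are asymptotic. Since $\ln\ln N$ grows slowly, Corollary 1 does not by itself predict a large advantage over bias-corrected co-phasing on small surfaces.

## 6. Conclusion

We have determined the asymptotic tradeoff between power and misalignment for a client that configures its personal RIS and inverts the resulting channel from one noisy estimate. Even vanishing uncertainty about Rayleigh fading makes co-phasing suboptimal by an unbounded factor. An explicit linear-time dithering rule attains the optimal constant, and its gain estimate is unbiased for every channel. The lower bounds assume Gaussian estimation errors, no pilot after the RIS is set, and no learning of the fading law across rounds.

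## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] J. Mao and A. Yener, "Personalized over-the-air federated learning with personalized reconfigurable intelligent surfaces," arXiv:2401.12149, 2024.

[4] W. Zhang, J. Xu, W. Xu, X. You, and W. Fu, "Worst-case design for RIS-aided over-the-air computation with imperfect CSI," arXiv:2206.06936, 2022.

[5] J. Zheng, H. Tian, W. Ni, W. Ni, and P. Zhang, "Balancing accuracy and integrity for reconfigurable intelligent surface-aided over-the-air federated learning," arXiv:2207.08057, 2022.

[6] G. Chen, J. Li, Q. Wu, M. Hua, K. Meng, and Z. Lyu, "Intelligent reflecting surface aided AirComp: Multi-timescale design and performance analysis," arXiv:2405.05549, 2024.

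[7] W. Shi, J. Yao, W. Xu, J. Xu, X. You, Y. C. Eldar, and C. Zhao, "Combating interference for over-the-air federated learning: A statistical approach via RIS," arXiv:2501.16081, 2025.

[8] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[9] C.-H. Zhang, "Estimation of sums of random variables: Examples and information bounds," *Ann. Statist.*, vol. 33, pp. 2022–2041, 2005.

[10] J. Chen, L. Lei, T. Sudijono, L. Sun, and T. Xie, "Compound selection decisions: An almost SURE approach," arXiv:2511.11862, version of June 2026.

[11] X. Tian and J. Taylor, "Selective inference with a randomized response," *Ann. Statist.*, vol. 46, 2018.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[13] F. Bethuel, H. Brezis, and F. Hélein, *Ginzburg–Landau Vortices*, Birkhäuser, 1994.
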